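# MERTON'S RULE ON A STOCHASTIC CLOCK: A CONVERSE, AND ITS FAILURE AT INTEGER RISK AVERSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stock is driven by a continuous square integrable martingale $Z$ and earns a constant nonzero premium per unit of the clock $A=[Z,Z]$. Suppose that Merton's fraction is optimal at relative risk aversion $R$ for every choice of finitely many consumption dates and discount factors. (For $R<1$ the clock is assumed to have all exponential moments.) We show that if $R$ is not an integer, then $Z$ is a Brownian motion run on an independent clock. The same follows if the supposition holds for infinitely many integers. On the other hand, every finite set of positive integers containing 1 is, in some such market, exactly the set of $R$ for which the supposition holds.

**Key words:** Optimal consumption, myopic portfolio, time change, Ocone martingale, equimeasurability.

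**MSC (2020):** 91G10, 93E20, 60G44.

## 0 Introduction

This paper asks what the optimality of Merton's rule [6] reveals about the noise driving a market. The market is that of Framstad [3, Section 3], where the stock return is $\mu\,dA+\sigma\,dZ$ with $A=[Z,Z]$. By [3, Theorem 3], Merton's fraction maximizes power utility of terminal wealth if $Z$ remains a martingale when $A_T$ is disclosed in advance. A logarithmic investor uses the rule whatever $Z$ is, so her behaviour reveals nothing. Is she the only exception?

Sufficient conditions for myopic investment are well known. Delong and Klüppelberg [2] treat consumption in a model with an independent factor. Kallsen and Muhle-Karbe [4] treat terminal wealth under conditionally independent increments, and remark, with reference to examples, that a non-myopic term appears otherwise. For a given problem, that term is described by a backward equation; see Mania and Tevzadze [5], Nutz [7] and, for markets on a variance clock, Abi Jaber, Gutekunst, Herdegen and Hobson [1]. Our Lemma 1 is a criterion of this familiar kind. Brownian motions on an independent clock, or *Ocone martingales* [8], are characterized by Vostrikova and Yor [12] and by Rheinländer and Schmutz [10] through changes of measure with arbitrary time-dependent drifts.

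Here the drift is one fixed constant and the risk aversion is one fixed number $R$. Only the investor's time preferences vary. Under the moment assumptions of Section 1, we show that optimality of the rule for all of them forces the Ocone property precisely when $R$ is not an integer, and we determine all possible exceptional sets. We know of no earlier result of this type.

The role of the integers is easy to see if the future of the clock is disclosed all at once. The continuation value is then proportional to $(\sum_i w_ie^{\beta A_{t_i}})^R$, for a constant $\beta$ and weights $w_i$ given by the time preferences. For integer $R$ this is a polynomial in the weights. For other $R$, such expressions determine distributions, as in the equimeasurability theorem of Plotkin [9] and Rudin [11], whose idea we borrow in Lemma 2. When information arrives gradually, the value is instead a nest of conditional $L^R$ norms, which mixes the law of the clock with the timing of the information. The main step, Lemma 3, separates the two in an arbitrary filtration.

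Section 1 proves the converse. Section 2 discusses terminal wealth, consumption at a rate and larger filtrations. Section 3 constructs the exceptional markets.

## 1 The main result

Fix $T\in(0,\infty)$ and a filtration $\{\mathcal F_t\}_{t\le T}$ satisfying the usual conditions. Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$, and take all martingales càdlàg. Let $Z$ be a continuous real martingale with $Z_0=0$ and bracket $A$, and assume $\mathbb EA_T<\infty$. The interest rate is zero and the stock obeys
$$dS=S(\mu\,dA+\sigma\,dZ),$$
with constants $\mu\neq0$ and $\sigma>0$. Put $\theta=\mu/\sigma$.

The utility is $U(x)=x^{1-R}/(1-R)$, or $\log x$ if $R=1$. We let $R$ range over
$$I=\begin{cases}(0,\infty)&\text{if }\mathbb Ee^{aA_T}<\infty\text{ for all }a,\\ [1,\infty)&\text{otherwise.}\end{cases}$$

A *schedule* is a probability measure $w=\sum_{i=1}^nw_i\delta_{t_i}$ with $0\le t_1<\dots<t_n\le T$ and $w_i>0$. Its *tails* $w^1=w,w^2,\dots,w^n$ are its normalized restrictions to the intervals $[t_i,T]$.

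A *control* $(u,\kappa)$ has two parts. The fraction $u$ of wealth held in the stock is predictable, with $\int_0^Tu^2dA<\infty$ a.s. The fraction $\kappa_i$ of wealth consumed at $t_i$ is $\mathcal F_{t_i}$-measurable, with $0<\kappa_i<1$ for $i<n$ and $\kappa_n=1$. From unit initial wealth, the amounts consumed are
$$C_i=V^u_{t_i}\,\kappa_i\prod_{j<i}(1-\kappa_j),\qquad V^u=\mathcal E\Big(\int u\,(\mu\,dA+\sigma\,dZ)\Big).$$
The criterion is
$$J(u,\kappa)=\mathbb E\sum_{i=1}^nw_i\,U(C_i/w_i).\tag{1}$$
Up to a constant this equals $\mathbb E\sum w_i^RU(C_i)$, so schedules represent arbitrary positive discount factors.

We say that *Merton's rule is optimal for $w$* if (1) is maximized by some control with
$$u\equiv u^*=\frac{\mu}{\sigma^2R}.$$
Our object is the set
$$\mathcal R=\{R\in I:\ \text{Merton's rule is optimal for every schedule}\}.$$

Let $\mathcal A$ be the completed $\sigma$-field generated by the whole path of $A$, and consider the condition
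$$Z\text{ is a martingale with respect to }\{\mathcal F_t\vee\mathcal A\}.\tag{O}$$
By Lévy's theorem applied conditionally, (O) implies that given $\mathcal A$, the process $Z$ is centred Gaussian with covariance $A_{s\wedge t}$. In other words, $Z$ is an Ocone martingale. The two properties are equivalent when $\{\mathcal F_t\}$ is the usual augmentation of the filtration generated by $Z$, which we call *the filtration of $Z$*.

**THEOREM 1.** *In the setting above:*

*a) If (O) fails, then $\mathcal R$ is a finite set of integers containing 1.*

*b) If (O) holds and $\{\mathcal F_t\}$ is the filtration of $Z$, then $\mathcal R=I$.*

*In particular, in the filtration of $Z$ and for any single non-integer $R\in I$, Merton's rule is optimal for every schedule if and only if $Z$ is an Ocone martingale.*

The proof requires some notation and four lemmas.

Let $\tau_j=T\wedge\inf\{t:|Z_t|+A_t\ge j\}$, and let $\mathcal N$ consist of the bounded martingales
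$$N_t=1_B\,(Z_{t\wedge\tau_j}-Z_{t\wedge s\wedge\tau_j}),\qquad s\le T,\quad B\in\mathcal F_s,\quad j\ge1.$$
For an integrable $\mathcal F_T$-measurable $\xi$, write $\xi\perp Z$ if $\mathbb E[\xi N_T]=0$ for all $N\in\mathcal N$. With $L_t=\mathbb E_t\xi$, this says that each $LZ^{\tau_j}$ is a martingale, or equivalently that $[L,Z]=0$. The relation is preserved under $L^1$ limits.

Let $p=1/R$ with $R\in I\setminus\{1\}$. We also allow the limiting value $p=0$. Define
$$c=\tfrac12\theta^2(p-1),\qquad y_t=e^{cA_t},\qquad b(x)=\frac{x^p-1}{p},$$
with $b=\log$ if $p=0$. Let
$$m_\alpha(x,z)=b^{-1}\big(\alpha b(x)+(1-\alpha)b(z)\big),\qquad 0<\alpha<1,$$
be the power mean of order $p$. It is homogeneous of degree one. Both $b$ and $m_\alpha$ are concave if $p<1$ and convex if $p>1$.

To each schedule we attach a positive random variable $\Phi(w)$, known at its first date, and the martingale $\Phi_t(w)=\mathbb E_t\Phi(w)$. They are defined recursively by
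$$\Phi(\delta_t)=y_t,\qquad \Phi\big(\alpha\delta_t+(1-\alpha)w\big)=m_\alpha\big(y_t,\Phi_t(w)\big),\tag{2}$$
for $w$ carried by $(t,T]$. Since $m_\alpha$ is an arithmetic mean in the coordinate $b$, (2) also holds for $w$ carried by $[t,T]$. As $y$ is monotone, induction gives
$$\Phi_t(w)\text{ lies between }y_t\text{ and }\mathbb E_ty_T\quad\text{if $w$ is carried by }[t,T].\tag{3}$$

If $p>1$, then $A_T$ has all exponential moments. In that case $\sup_te^{a|Z_t|}$ and $\sup_t\mathbb E_ty_T$ have moments of all orders, which settles all questions of integrability below.

**LEMMA 1.** *Let $R\in I\setminus\{1\}$, and let $\mathcal W$ be a family of schedules containing the tails of its members. Merton's rule is optimal for all $w\in\mathcal W$ if and only if $\Phi(w)\perp Z$ for all $w\in\mathcal W$.*

*Proof.* Put $V=V^{u^*}$, $k=\theta(p-1)$, $D=\mathcal E(kZ)$ and $\tilde Z=Z-kA$. For a given $u$, put $H=\sigma(u-u^*)$ and $Y=V^u/V$. Direct computation gives
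$$V^{1-R}=Dy,\qquad Y=\mathcal E\Big(\int H\,d\tilde Z\Big),\qquad DY=\mathcal E\Big(\int(H+k)\,dZ\Big).$$

Suppose first that $w$ has first date $t$ and that $\Phi(w)\perp Z$. With $L=\Phi_\cdot(w)$, the process $DYL$ is a positive local martingale, hence a supermartingale. Moreover, $DL$ is a true martingale on $[0,t]$. This is clear if $p>1$. If $p<1$, then $DL\le Dy$ by (3), and $c<0$ gives $(Dy)^q\le\mathcal E(qkZ)$ for $q>1$ close to 1, so $DL$ is of class (D).

Now apply $U(x)\le U(1)+x-1$ to $x=Y_t/Y_s$. This is the usual concavity argument, as in [3], and it yields
$$\mathbb E_s\Big[U\Big(\frac{V^u_t}{V^u_s}\Big)\frac{L_t}{y_t}\Big]=\frac{\mathbb E_s\big[U(Y_t/Y_s)D_tL_t\big]}{D_sy_s}\le U(1)\frac{L_s}{y_s},\qquad s\le t,\tag{4}$$
with equality if $u=u^*$ on $(s,t]$. At a consumption date we use the elementary identity
$$\max_{0<\kappa<1}\Big\{\alpha\,U\Big(\frac\kappa\alpha\Big)+(1-\alpha)\,U\Big(\frac{1-\kappa}{1-\alpha}\Big)z\Big\}=U(1)\,m_\alpha(1,z),\tag{5}$$
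where the maximum is attained at $\kappa=\alpha/(\alpha+(1-\alpha)z^p)$.

Next let $w$ be any schedule with $\Phi(w^i)\perp Z$ for $i\ge2$. Put $\bar w_i=w_i+\dots+w_n$, and let $X_i$ be the wealth at $t_i$ before consumption. Backward induction with (4) and (5) gives
$$\mathbb E_{t_i}\sum_{j\ge i}w_jU(C_j/w_j)\le\bar w_i\,U(X_i/\bar w_i)\,\Phi(w^i)/y_{t_i}.$$
Here (5) is used with $\alpha=w_i/\bar w_i$ and $z=\Phi_{t_i}(w^{i+1})/y_{t_i}$; call the maximizer $\kappa_i^*$. For $i=1$ we obtain
$$J(u,\kappa)\le\mathbb E\big[U(Y_{t_1})D_{t_1}\Phi(w)\big],\tag{6}$$
with equality if $\kappa=\kappa^*$ and $u=u^*$ after $t_1$. If also $\Phi(w)\perp Z$, then (4) with $s=0$ shows that $(u^*,\kappa^*)$ is optimal. This proves sufficiency.

For necessity we use induction on the number of dates, so (6) is available. As Merton's rule is optimal, (6) shows that $(u^*,\kappa^*)$ is an optimal control. Take $H=\epsilon1_B1_{(s,\,t_1\wedge\tau_j]}$ with $s\le t_1$ and $B\in\mathcal F_s$, and differentiate at $\epsilon=0$:
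$$\mathbb E\big[D_{t_1}\Phi(w)\,1_B(\tilde Z_{t_1\wedge\tau_j}-\tilde Z_{s\wedge\tau_j})\big]=0.$$
Thus $Q\tilde Z^{\tau_j}$ is a martingale on $[0,t_1]$, where $Q_t=\mathbb E_t[D_{t_1}\Phi(w)]$. Hence $d[Q,Z]=kQ\,dA$ there. For $L=Q/D$, Itô's formula then gives
$$dL=D^{-1}dQ-kL_-\,dZ,\qquad [L,Z]=0.$$
The local martingale $L$ is bounded by 1 if $p<1$, and has an integrable supremum if $p>1$. Since $L_{t_1}=\Phi(w)$, we conclude that $L=\Phi_\cdot(w)$ on $[0,t_1]$ and $\Phi(w)\perp Z$. $\square$

In the next three lemmas we assume that
$$p=0,\qquad\text{or}\qquad p=1/R\ \text{ with $R\in I$ not an integer.}\tag{7}$$
Let $\mathcal P_t$ be the set of $\mathcal F_t$-measurable $\eta$ such that $|\eta|\le K(1+A_t)^K$ for some constant $K$. Put
$$\mathcal V_t=\{\eta\in\mathcal P_t:\ \mathbb E[\eta\,\Phi(w)]=0\text{ for every schedule $w$ carried by }[t,T]\}.$$
The expectations exist by (3). These are vector spaces, and they increase with $t$.

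**LEMMA 2.** *Assume (7). If $\eta\in\mathcal V_s$ and $w$ is carried by $[s,T]$, then*
$$\mathbb E\big[\eta\,y_s\,g(\Phi_s(w)/y_s)\big]=0\quad\text{for every bounded Borel function }g.$$

*Proof.* Let $\nu$ be the image of the signed measure $\eta y_s\,d\mathbb P$ under $\Phi_s(w)/y_s$. It lives on $(0,\infty)$ and satisfies $\int(1+x)\,d|\nu|<\infty$. By (2), $\int m_\alpha(1,x)\,\nu(dx)=0$ for all $\alpha\in(0,1)$.

If $p=0$, the function $z\mapsto\int x^z\nu(dx)$ is holomorphic for $0<\operatorname{Re}z<1$ and vanishes on $(0,1)$. It therefore vanishes on the line $\operatorname{Re}z=\frac12$, and uniqueness of Fourier transforms gives $\nu=0$.

If $p>0$, then $\int(a+x^p)^R\nu(dx)=0$ for all $a>0$. Differentiate $l>R$ times in $a$. *Since $R$ is not an integer*, the factor $R(R-1)\cdots(R-l+1)$ is nonzero. Hence
$$0=\Gamma(l-R)\int(a+x^p)^{R-l}\,\nu(dx)=\int_0^\infty e^{-az}z^{l-R-1}\int e^{-zx^p}\nu(dx)\,dz.$$
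Uniqueness of Laplace transforms, used twice, gives $\nu=0$. $\square$

**LEMMA 3.** *Assume (7). If $\eta\in\mathcal V_t$ and $t<t'\le T$, then $\eta\,(A_{t'}-A_t)\in\mathcal V_{t'}$.*

*Proof.* We insert an extra consumption date with a large weight $\lambda$. The resulting contribution of the clock is proportional to $\lambda$, while that of the arriving information is bounded uniformly in $\lambda$.

Fix $w$ carried by $[t',T]$. For $s\in[t,t']$ put
$$M_s=\Phi_s(w),\qquad\psi_s=b(M_s/y_s).$$
The process $\psi$ is càdlàg, because $M$ is a strictly positive martingale. The process $b(M)$ is an integrable supermartingale if $p<1$, and an integrable submartingale if $p>1$. For $p=0$, integrability follows from $c\,\mathbb E_sA_T\le\log M_s\le0$, by (3) and Jensen's inequality. Since $y^{1-p}=\exp(-\frac12\theta^2(p-1)^2A)$, there is a constant $K_1$ with
$$|\eta|\,y_s^{1-p}\le K_1,\qquad s\ge t.\tag{8}$$

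*Step 1: one extra date.* Fix $\lambda>0$ and put $\alpha=\lambda/(1+\lambda)$. For $t\le s<s'\le t'$, let
$$\rho=\frac{y_{s'}}{y_s},\qquad\xi=\frac{M_{s'}}{y_s},\qquad w'=\alpha\delta_{s'}+(1-\alpha)w,$$
and define
$$\chi=(1+\lambda)\,b\big(\Phi_s(w')/y_s\big)=(1+\lambda)\,b\big(\mathbb E_s\,m_\alpha(\rho,\xi)\big).$$
Suppose $p<1$. Jensen's inequality for $b$ gives a lower bound for $\chi$. Jensen's inequality for $m_\alpha$, together with $b(x)\le x-1$ and $b(\mathbb E_s\xi)=\psi_s$, gives an upper bound:
$$\lambda\,\mathbb E_sb(\rho)+\mathbb E_sb(\xi)\ \le\ \chi\ \le\ \lambda\,\mathbb E_s[\rho-1]+\psi_s.$$
For $p>1$ both inequalities are reversed. In either case $\chi=\psi_s+\lambda\mathbb E_s[\rho-1]+e$, where
$$|e|\le\lambda\,\mathbb E_s|b(\rho)-\rho+1|+y_s^{-p}\,\big|b(M_s)-\mathbb E_sb(M_{s'})\big|.\tag{9}$$

*Step 2: linearization.* Let $h\in C^1_c(\mathbb R)$, $g(x)=\int_0^xh$ and $\varphi(a)=a^2/(1+|a|)$. The function $\varphi$ is convex, and there is a constant $K_2$, depending only on $h$, such that
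$$|g(x+a+e)-g(x)-a\,h(x)|\le K_2\big(|e|+\varphi(a)\big)\quad\text{for all real }x,a,e.$$
Since $\eta\in\mathcal V_s$, Lemma 2 applied to $w'$ and to $w$ gives
$$\mathbb E[\eta y_sg(\chi)]=\mathbb E[\eta y_sg(\psi_s)]=0.$$
Subtract these, and use (8), (9) and Jensen's inequality for $\varphi$. The result is
$$\lambda\,\big|\mathbb E[\eta\,h(\psi_s)(y_{s'}-y_s)]\big|\le K_2\,\mathbb E\big[|\eta|y_s\,r(\rho)\big]+K_1K_2\,\mathbb E\big|b(M_s)-\mathbb E_sb(M_{s'})\big|,\tag{10}$$
where $r(x)=\lambda|b(x)-x+1|+\varphi(\lambda(x-1))$.

*Step 3: summation.* Sum (10) over the intervals $(s,s']$ of a partition of $[t,t']$. As $b(M)$ is a super- or submartingale, the last terms telescope to
$$K_3=K_1K_2\,\big|\mathbb Eb(M_{t'})-\mathbb Eb(M_t)\big|.$$
This depends neither on the partition nor on $\lambda$.

For the other terms, recall that $\rho\le1$ if $p<1$ and $\rho\ge1$ if $p>1$. With $c^+=\max(c,0)$, it follows that
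$$|\rho-1|\le|b(\rho)|\le|c|(A_{s'}-A_s)e^{pc^+A_T},\qquad r(\rho)\le2\lambda|b(\rho)|.$$
By (8), the sum $\sum|\eta|y_s|b(\rho)|$ is therefore at most the integrable variable $K_1|c|A_Te^{2pc^+A_T}$. Also, $r(x)=o(|b(x)|)$ as $x\to1$, and $A$ is continuous. Letting the mesh tend to zero, we get by dominated convergence
$$\lambda\,|c|\,\Big|\mathbb E\Big[\eta\int_t^{t'}h(\psi_s)\,y_s\,dA_s\Big]\Big|\le K_3.$$
Since $\lambda$ is arbitrary and $c\ne0$, the expectation is zero.

As $h$ was arbitrary, the image under $\psi$ of the finite signed measure $\eta y_s\,dA_s\,d\mathbb P$ on $[t,t']\times\Omega$ vanishes. We integrate $b^{-1}$ against it and use the martingale property of $M$:
$$0=\mathbb E\Big[\eta\int_t^{t'}M_s\,dA_s\Big]=\mathbb E\big[\eta\,(A_{t'}-A_t)\,\Phi(w)\big].$$
The second equality also holds with $|\eta|$ in place of $\eta$, and then gives a finite value because $\eta(A_{t'}-A_t)\in\mathcal P_{t'}$. This justifies the integration. $\square$

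**LEMMA 4.** *Assume (7). If $\Phi(w)\perp Z$ for every schedule, then (O) holds.*

*Proof.* Fix $N\in\mathcal N$ and a deterministic step function $\ell$ with $0\le\ell\le|c|/2$. Take a partition $\{s_i\}$ of $[0,T]$ such that $\ell$ has a constant value $\ell_i$ on each $(s_i,s_{i+1}]$. Write $\Delta_i$ for the increment over that interval, and put
$$\Pi=\prod_j(1+\ell_j\Delta_jA).$$

For every $w$, the product $N\Phi_\cdot(w)$ is a martingale, so $\mathbb E_{s_i}[\Delta_iN\,\Phi(w)]=0$. Hence
$$\Delta_iN\prod_{j<i}(1+\ell_j\Delta_jA)\in\mathcal V_{s_{i+1}}.$$
By Lemma 3 we may multiply successively by the factors with $j>i$. Thus $\Delta_iN\,\Pi/(1+\ell_i\Delta_iA)\in\mathcal V_T$. Test this against $\Phi(\delta_T)=y_T$ and sum over $i$:
$$\big|\mathbb E[N_T\Pi y_T]\big|=\Big|\mathbb E\Big[\Pi y_T\sum_i\Delta_iN\frac{\ell_i\Delta_iA}{1+\ell_i\Delta_iA}\Big]\Big|\le\mathbb E\Big[\max_i|\Delta_iN|\;|c|A_T\,e^{|c|A_T/2}y_T\Big].$$
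The right side tends to zero with the mesh, since $N$ is bounded and continuous. As $\Pi\le e^{|c|A_T/2}$, dominated convergence gives
$$\mathbb E\Big[N_T\,y_T\exp\int_0^T\ell\,dA\Big]=0.$$

So under the signed measure $N_Ty_T\,d\mathbb P$, every vector of consecutive increments of $A$ has a Laplace transform vanishing on a cube. The measure therefore vanishes on $\mathcal A$, which means that $\mathbb E[N_T|\mathcal A]=0$. Letting $j\to\infty$ in the definition of $N$, we obtain $\mathbb E[1_B1_{B'}(Z_T-Z_s)]=0$ for all $B\in\mathcal F_s$ and $B'\in\mathcal A$. This is (O). $\square$

*Proof of Theorem 1.* For $R=1$, the criterion separates into an investment term and a consumption term. The ratio $V^u/V^{u^*}$ is a positive local martingale, so $\mathbb E\log V^u_t\le\mathbb E\log V_t^{u^*}=\frac12\theta^2\mathbb EA_t<\infty$. The consumption term is maximized by $\kappa_i=w_i/\bar w_i$. Thus $1\in\mathcal R$ always.

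a) If $\mathcal R$ contains a non-integer, Lemmas 1 and 4 give (O). Suppose instead that it contains integers $R_l\to\infty$. The constant $c$ and the mean $m_\alpha(x,z)$ are jointly continuous in $p\ge0$ and $x,z>0$. By (2) and bounded convergence, the variable $\Phi(w)$ for $p=1/R_l$ converges a.s. and in $L^1$ to the one for $p=0$. By Lemma 1, the latter therefore satisfies $\Phi(w)\perp Z$ for every $w$. Lemma 4 with $p=0$ again gives (O).

b) Under (O), the conditional law of $(Z_s)_{s\le t}$ given $\mathcal A$ depends only on $(A_s)_{s\le t}$, which is itself a functional of $(Z_s)_{s\le t}$. For integrable $\mathcal A$-measurable $\xi$, we thus have
$$\mathbb E[\xi\,|\,Z_s,\ s\le t]=\mathbb E[\xi\,|\,A_s,\ s\le t].$$
Taking right limits in $t$ shows that $\mathbb E_t\xi$ is $\mathcal A$-measurable. By (2), every $\Phi(w)$ is then $\mathcal A$-measurable. But (O) gives $\mathbb E[N_T|\mathcal A]=0$ for $N\in\mathcal N$. Hence $\Phi(w)\perp Z$, and Lemma 1 applies. $\square$

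## 2 Ramifications

### 2.1 Terminal wealth only

Lemma 1 also gives a direct converse to [3, Theorem 3]. For $R>1$ and $w=\delta_T$, the rule is optimal if and only if $\mathbb E[N_Te^{cA_T}]=0$ for all $N\in\mathcal N$. This expectation is holomorphic in $c$ for $\operatorname{Re}c<0$.

Suppose that the rule is optimal for $\delta_T$ at infinitely many $R>1$ bounded away from 1. The corresponding values of $c$ accumulate in $[-\theta^2/2,0)$, so the expectation vanishes identically and $\mathbb E[N_T|A_T]=0$. Thus $Z$ is a martingale in $\{\mathcal F_t\vee\sigma(A_T)\}$, which is the hypothesis in [3].

### 2.2 Consumption at a rate

Let $f$ be a bounded probability density on $[0,T]$. The investor now spends at the rate $\gamma_tf(t)$, where $\gamma$ is positive and optional. She maximizes
$$\mathbb E\int_0^TU(\gamma_t)f(t)\,dt\qquad\text{subject to}\qquad\int_0^T\frac{\gamma_tf(t)}{V^u_t}\,dt\le1.\tag{11}$$
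The constraint says that wealth stays nonnegative. This is the classical consumption problem, with discount function $f^R$.

**THEOREM 2.** *Let $A_T$ have all exponential moments, and let $R>0$. If for every $f$ the problem (11) has an optimal control with $u=u^*$, then $R\in\mathcal R$. In particular, (O) follows if $R$ is not an integer.*

*Proof.* We may assume $R\ne1$. Let $w$ be a schedule with $t_n<T$, and for small $\epsilon$ put $f_\epsilon=\epsilon^{-1}\sum w_i1_{[t_i,t_i+\epsilon]}$. Any control for $w$ can be imitated in (11) with the same utility: put $C_i$ in the bank at $t_i$ and spend it evenly over $[t_i,t_i+\epsilon]$. Hence $\sup J\le v_\epsilon$, where $v_\epsilon$ is the value of (11) for $f_\epsilon$.

With $V=V^{u^*}$, define
$$\Psi_n=w_nV_{t_n}^{p-1},\qquad\Psi_i=w_iV_{t_i}^{p-1}+\big(\mathbb E_{t_i}\Psi_{i+1}^R\big)^p,\qquad\kappa_i=w_iV_{t_i}^{p-1}/\Psi_i.$$
For the control $(u^*,\kappa)$, the variables
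$$\Lambda_{t_i}=V_{t_i}U'(C_i/w_i)=\Psi_i^R\prod_{j<i}(1-\kappa_j)^{-R}$$
form a martingale, since $(1-\kappa_i)^R=\mathbb E_{t_i}[\Psi_{i+1}^R]/\Psi_i^R$. Extend it by $\Lambda_t=\mathbb E_t\Lambda_{t_n}$.

Let $\tilde U(z)=\sup_{x>0}(U(x)-xz)$. By hypothesis $v_\epsilon$ is attained with $u=u^*$. The inequality $U(\gamma_t)\le\tilde U(\Lambda_t/V_t)+\Lambda_t\gamma_t/V_t$ and the constraint in (11) then give
$$v_\epsilon\le\mathbb E\int_0^T\tilde U(\Lambda_t/V_t)f_\epsilon(t)\,dt+\mathbb E\Lambda_T.$$
Here $\tilde U$ is a multiple of a power, and the suprema of $\Lambda^{\pm1}$ and $V^{\pm1}$ have all moments. By right continuity, the bound converges as $\epsilon\downarrow0$ to
$$J(u^*,\kappa)-\mathbb E\sum_i\Lambda_{t_i}C_i/V_{t_i}+\mathbb E\Lambda_T.$$
This equals $J(u^*,\kappa)$, because $\sum_iC_i/V_{t_i}=1$.

So Merton's rule is optimal for all schedules with $t_n<T$, and Lemma 1 gives $\Phi(w)\perp Z$ for these. Letting $t_n\uparrow T$ extends the relation to all schedules, and Lemma 1 gives $R\in\mathcal R$. $\square$

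### 2.3 Larger filtrations

The assumption on the filtration in Theorem 1 b) cannot be dropped. Let $W$ be a Brownian motion, and let $\zeta$ be independent of $W$ and uniform on $\{0,1\}$. Put
$$A_t=t+\zeta\,(t-2T/3)^+,\qquad Z_t=W_{A_t}.$$
Enlarge the filtration of $Z$ by announcing $\zeta$ at time $s=T/3$ on the event $\{W_s>0\}$. Then (O) holds.

For $w=\frac12(\delta_s+\delta_T)$, the variable $\Phi(w)$ equals $m_{1/2}(y_s,y_T)$ on that event and $m_{1/2}(y_s,\mathbb Ey_T)$ off it. The function $m_{1/2}(y_s,\cdot)$ is strictly concave or strictly convex, so $\mathbb E[\Phi(w)Z_s]\ne0$ for every $R\neq1$. Hence $\mathcal R=\{1\}$. Here the investor hedges the date at which she will learn about the clock.

## 3 Markets with prescribed exceptional risk aversions

We now construct clocks that depend on past returns in a way that chosen investors find useless.

Let $\nu$ be a signed measure on a finite set $\Xi$, with total mass 0 and total variation 1. Put $t_0=T/2$. Let $W$ be a Brownian motion, and let $\zeta$ be a $\Xi$-valued variable with
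$$\mathbb P(\zeta=z\,|\,W)=|\nu|(z)+\operatorname{sgn}(W_{t_0})\,\nu(z).$$
Choose continuous functions $a(z,\cdot)$, $z\in\Xi$, vanishing on $[0,t_0]$ and such that $t+a(z,t)$ is increasing. We require that no two of them agree on a right neighbourhood of $t_0$. Put
$$A_t=t+a(\zeta,t),\qquad Z_t=W_{A_t}.$$

The increments of $W$ after $t_0$ are independent of $\zeta$ and $(W_s)_{s\le t_0}$ jointly. Hence $Z$ is a martingale with the bounded bracket $A$. The filtration of $Z$ is Brownian before $t_0$, and by right continuity $\zeta$ is $\mathcal F_{t_0}$-measurable. For any function $F$ on $\Xi$,
$$\mathbb E_tF(\zeta)=\int F\,d|\nu|+\mathbb E_t[\operatorname{sgn}W_{t_0}]\int F\,d\nu,\qquad t<t_0.$$
If $\int F\,d\nu=0$, this martingale is constant apart from one jump at $t_0$, so $F(\zeta)\perp Z$. Otherwise $\mathbb E[F(\zeta)Z_{t_0}]\ne0$. Since $\zeta$ is $\mathcal A$-measurable, (O) fails.

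Let $R\ne1$ and put $\beta_R=pc=\theta^2(1-R)/(2R^2)$. For $w$ carried by $[t_0,T]$, the recursion (2) gives $\Phi(w)=F_w(\zeta)$, where
$$F_w(z)=\Big(\sum_iw_i\exp\big\{\beta_R\,(t_i+a(z,t_i))\big\}\Big)^R.$$
If $\int F_w\,d\nu=0$, then adding dates before $t_0$ produces a nonrandom $\Phi$. Schedules carried by $[0,t_0)$ also have nonrandom $\Phi$. By Lemma 1, Merton's rule is therefore optimal throughout a family $\mathcal W$ containing its tails if and only if
$$\int F_w\,d\nu=0\quad\text{for all $w\in\mathcal W$ carried by }[t_0,T].\tag{12}$$

Suitable choices of $\nu$ and $a$ show that Theorem 1 a) is sharp in two respects.

**THEOREM 3.**

*a) Fix $T$, $\mu\ne0$ and $\sigma>0$, and let $\Sigma$ be a finite set of positive integers containing 1. There is a continuous martingale $Z$ with bounded bracket for which, in the filtration of $Z$, $\mathcal R=\Sigma$.*

*b) For every $n$ there is a continuous martingale $Z$ with bounded bracket which is not Ocone, but for which, in the filtration of $Z$, Merton's rule is optimal for all $R>0$ and all schedules with at most $n$ dates.*

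*Proof.* a) For $j\in\Sigma$, define $\nu_j$ on $\{0,\dots,j+1\}$ by
$$\nu_j(z)=(-1)^z\,2^{-j-1}\binom{j+1}{z}.$$
This is a finite difference of order $j+1$. It annihilates polynomials of degree at most $j$, but not $z^{j+1}$. Take $\nu=\bigotimes_{j\in\Sigma}\nu_j$ and
$$a(z,t)=\sum_{j\in\Sigma}a_j\big(\epsilon_jz_j(t-t_0)^+\big),\qquad a_1(x)=x,\qquad a_j(x)=\frac{\log(1+\beta_jx)}{\beta_j}\quad(j\ge2).$$
The $\epsilon_j>0$ are rationally independent and small enough for the logarithms to be defined. The right derivative $\sum\epsilon_jz_j$ at $t_0$ then determines $z$, as required.

Let $R=j\in\Sigma$ with $j\ge2$. Then $e^{\beta_ja(z,t)}$ is affine in $z_j$, so $F_w$ is a polynomial of degree at most $j$ in $z_j$. Thus (12) holds for all schedules. Together with $1\in\mathcal R$, this gives $\Sigma\subset\mathcal R$.

Since (O) fails, Theorem 1 excludes non-integers. It remains to exclude an integer $R\notin\Sigma$. For $w=\delta_{t_0+s}$ we have
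$$\int F_w\,d\nu=e^{c(t_0+s)}\prod_{j\in\Sigma}G_j(s),$$
where $G_1(s)=\frac14(1-e^{c\epsilon_1s})^2$ and, for $j\ge2$,
$$G_j(s)=\sum_z\nu_j(z)\,(1+\beta_j\epsilon_jzs)^{q_j},\qquad q_j=\frac{c}{\beta_j}=\frac{(R-1)\,j^2}{R\,(j-1)}.$$
The coefficient of $s^{j+1}$ in $G_j$ is a nonzero multiple of $\binom{q_j}{j+1}$. It can vanish only if $q_j$ is an integer not exceeding $j$.

Now $q_j\le j$ means $R\le j$, and hence $1<R<j$ because $R\notin\Sigma$. If $q_j$ is an integer, then $j-1$ divides $(R-1)j^2$, and therefore divides $R-1$. These two conclusions are incompatible. So every $G_j(s)$ is nonzero for small $s>0$, condition (12) fails, and $R\notin\mathcal R$.

b) Take $\Xi=\{-1,1\}^{n+1}$, with coordinates indexed modulo $n+1$, and $\nu(z)=2^{-n-1}\prod_jz_j$. Let $h_1,h_2,\dots$ be nonzero smooth functions with $|h_l'|\le\frac12$, supported in disjoint subintervals of $(t_0,T)$ that converge to $t_0$. Put
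$$a(z,t)=\sum_{l\ge1}z_{l\bmod(n+1)}\,h_l(t).$$
Every right neighbourhood of $t_0$ reveals all of $z$, while for fixed $t$ the value $a(z,t)$ involves at most one coordinate. If $w$ has at most $n$ dates, then $F_w$ does not depend on some coordinate. Hence (12) holds for every $R\ne1$, and the case $R=1$ is automatic. $\square$

Theorems 1 and 3 together classify the markets of Section 1 in the filtration of $Z$. The set $\mathcal R$ is either all of $I$, which happens exactly for Ocone martingales, or a finite set of positive integers containing 1, and every such set occurs.
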